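# The complexity of winner determination in discount auctions as a function of the number of suppliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a discount auction, each of $N$ suppliers quotes costs for $M$ items and a percentage discount that depends on how many items it wins. Kameshwaran, Benyoucef and Xie proved that winner determination is NP-hard. If every bid has at most $k$ discount rates, the problem reduces to $k^N$ transportation problems. We prove that the base $k$ cannot be lowered, for any $k\ge2$ and any fixed rational rates $0=d_1<\dots<d_k<1$, unless Max-SAT with clauses of unbounded width can be solved exponentially faster than by exhaustive search. This holds even if all suppliers use the same discount function. For a common linear discount function with any fixed rational maximum in $(0,1)$, we prove W[1]-hardness with parameter $N$. If discounts may be exponentially close to 100%, even approximation within a factor $2^M$ is W[1]-hard.

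*Key words:* Discount auctions, winner determination, fine-grained complexity, parameterized complexity, transportation problem.

## 1. Introduction

A buyer of heterogeneous items can often lower the bill by concentrating purchases on a few suppliers. The discount auction (DA) studied by Kameshwaran, Benyoucef and Xie [7] expresses this with short bids. A supplier lists a cost for each item and a discount for each possible number of items. The main theorem of [7] is that the winner determination problem (WDP) is NP-hard.

The number $N$ of suppliers may be much smaller than the number $M$ of items, and NP-hardness says little about that case. The instances in [7] come from set covering and can be solved by trying the $2^N$ sets of winners. Their discounts also tend to 100%. This leaves room for an algorithm that runs in time $2^N$ times a polynomial, or for a faster one when discounts are small.

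Earlier results on related models do not settle the question. Goossens et al. [5] showed that procurement with total quantity discounts has no constant-factor polynomial-time approximation unless P = NP, and solved it by a series of minimum cost flow problems. Goel et al. [4] studied approximability when the discount depends on the money spent. Bulteau et al. [2] proved W[1]-hardness in the number of shops when a rebate is triggered by the money spent. Their problem contains number partitioning and is NP-hard with two shops, whereas the WDP of DA is polynomial for each fixed $N$. In the other direction, Gutin et al. [6] showed that, without costs, allocating items under arbitrary restrictions on the number given to each supplier is fixed-parameter tractable in $N$.

In this paper we strengthen the theorem of [7] in three ways.

1. For step discounts with any $k\ge2$ fixed rational rates $0=d_1<\dots<d_k<1$, enumerating all $k^N$ combinations of rates has the optimal base, under a hypothesis on Max-SAT.
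2. For linear discounts with any fixed rational maximum in $(0,1)$, the WDP is W[1]-hard with parameter $N$.
3. For unrestricted discounts, it is W[1]-hard even to approximate the optimum within $2^M$.

In all three results the suppliers share one discount function.

The hypothesis in the first result needs a comment. Bounds of this kind used to be based on the Exponential Time Hypothesis or its strong form. Both concern clauses of fixed width, and refutations of both were announced in 2026; see [8,10]. We use neither. Our assumption is implied by the hypothesis of Cygan et al. [3] on clauses of unbounded width, which those refutations leave open [10, Section 1.2]. The reduction must therefore handle constraints on a constant fraction of all variables.

Section 2 states the results and the enumeration bound. Section 3 develops two tools for the reductions. Sections 4, 5 and 6 treat step, linear and unrestricted discounts. Section 7 lists what remains open.

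## 2. Discount auctions

Supplier $j$ quotes a cost $Q_j^m>0$ for item $m$, which may be infinite, and discounts $0\le\theta_j^1\le\dots\le\theta_j^M\le1$. A nonempty set $S$ of items bought from $j$ costs
$$(1-\theta_j^{|S|})\sum_{m\in S}Q_j^m .$$
The WDP asks for an allocation of every item to one supplier at minimum total cost, denoted OPT. The decision version asks whether OPT is at most a given goal.

We call $1-\theta_j^s$ a *multiplier*, and write it as $\alpha(s)$ when the discount function is common to all suppliers. The input length is $\ell$. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ is the indicator of a condition.

### 2.1. Enumeration of discount rates

The following baseline uses the network structure observed in [5,7] and standard geometric rounding.

**Proposition 1** *If every bid has at most $k$ distinct rates, the WDP can be solved in time $k^N\ell^{O(1)}$. If all discounts are at most $d<1$, it can be approximated within $1+\varepsilon$ in time $\bigl(1+\log_{1+\varepsilon}\frac1{1-d}\bigr)^N\ell^{O(1)}$.*

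**PROOF.** The breakpoints of bid $j$ are $s=1$ and every $s$ with $\theta_j^s>\theta_j^{s-1}$. Choose one breakpoint $s_j$ for each bid. Solve the transportation problem with costs $(1-\theta_j^{s_j})Q_j^m$ in which $j$ must supply at least $s_j$ items whenever $s_j>1$. The true cost of the resulting allocation is at most its transportation cost. An optimal allocation is feasible, at its true cost, for the breakpoints of its own rates, where an unused supplier takes $s_j=1$. Hence the best allocation found is optimal.

For the approximation, keep the breakpoint 1. Then repeatedly keep the first breakpoint whose multiplier is less than $1/(1+\varepsilon)$ times that of the last one kept. This leaves the stated number of choices. Moving back to a kept breakpoint raises a multiplier by a factor of at most $1+\varepsilon$. ∎

### 2.2. Main results

**Definition 1.** [MaxSAT]

INSTANCE: $\mu$ clauses of arbitrary width on $\nu$ Boolean variables, and an integer $0\le V_0\le\mu$.

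QUESTION: Does some assignment falsify at most $V_0$ clauses?

The *Max-SAT hypothesis* states that there is no $\delta>0$ for which [MaxSAT] can be solved in time $O(2^{(1-\delta)\nu})\mu^{O(1)}$. The hypothesis of [3] makes the same assertion about the special case $V_0=0$, and so implies it.

**Theorem 1** *Fix $k\ge2$ and rational rates $0=d_1<\dots<d_k<1$. Consider the auctions in which all suppliers use the same discount function, the values of that function are $d_1,\dots,d_k$, and all costs are positive integers bounded by $O(M^2)$. The breakpoints are part of the input.*

*On these auctions the WDP is strongly NP-hard. Under the Max-SAT hypothesis, it cannot be solved in time $(k-\varepsilon)^N\ell^{O(1)}$ for any $\varepsilon>0$.*

For example, under this hypothesis the optimal base for the rates 0%, 1% and 2% is exactly 3.

**Theorem 2** *Fix a rational $d\in(0,1)$ and an integer $r\ge1$. Consider the auctions in which every supplier uses*
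$$\theta^s=d\left(\frac{s-1}{M-1}\right)^r \tag{1}$$
*and all costs are positive integers bounded by $O(M^2)$.*

*Deciding whether a graph has a clique of size $\kappa$ reduces in polynomial time to the WDP on such an auction with $N=2\kappa+2$. Hence this WDP is strongly NP-hard, and W[1]-hard with parameter $N$. Unless FPT = W[1], it has no $(1+\varepsilon)$-approximation scheme with running time $f(N)(\ell/\varepsilon)^{O(1)}$ for a computable function $f$.*

The cases $r=1$ and $r=2$ are the linear and marginally increasing discounts used in the experiments of [7]. Proposition 1 approximates them in fixed-parameter time for each fixed $\varepsilon$. This requires the discounts to stay away from 100%.

**Theorem 3** *Let costs and discounts be finite rationals in binary, with all discounts less than 1. Unless FPT = W[1], no algorithm with running time $f(N)\ell^{O(1)}$, for a computable $f$, approximates the WDP within $2^M$. This holds even if all suppliers use the same discount function.*

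## 3. Penalties and the cost of a discount

### 3.1. Penalty functions

All the reductions pass through the following problem.

**Definition 2.** [Pen]

INSTANCE: Integers $n\ge2$, $k\ge2$, $1\le q\le n$ and $B\ge1$; a table $\varphi_J:[k]^J\to\{0,\dots,B\}$ for each $q$-subset $J$ of $[n]$; and an integer $0\le V_0\le B$.

QUESTION: Is there $e\in[k]^n$ with $V(e):=\sum_J\varphi_J(e_J)\le V_0$?

For $i\in[k]^J$ put
$$v_{J,i}=\sum_{u\in\{0,1\}^J}(-1)^{|u|}\varphi_J(i-u),$$
where $\varphi_J$ is taken to be zero if a coordinate is zero. Summing over $i\le e_J$ telescopes in each coordinate. Thus
$$V(e)=\sum_{J,i}v_{J,i}\,\mathbf 1[e_J\ge i],\qquad |v_{J,i}|\le2^qB. \tag{2}$$

The multiplier of supplier $j$ will represent $e_j$, and each indicator in (2) will be a difference of item costs. The obstacle is that an item cannot be given a negative weight. We add a large uniform weight to all items and then cancel its effect by charging each supplier for reaching its multiplier.

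### 3.2. Charging for a multiplier

A *core* is a set of $G\ge1$ items with nonnegative costs from suppliers $0,1,\dots,n$. Every item has at least one finite cost, and costs not mentioned are infinite. Giving an item *weight* $w\ge0$ means multiplying its finite costs by $w$.

Let $0<a<1$ and $A\subseteq X\subseteq[a,1]$, and let $H$ be a nonnegative function on $X$. For $x\in X^n$, with $x_0=1$, define
$$F(x)=\sum_{m\in\text{core}}\ \min_{0\le j\le n}x_jQ_j^m,\qquad
\Psi(x)=F(x)+\sum_{j=1}^nx_jH(x_j). \tag{3}$$

**Lemma 1** *Let $C\ge0$, $0<\tau\le1/(10(C+1+nG))$ and $M=G+nR$ for a positive integer $R$. Let $\alpha:[M]\to X$ be non-increasing. Suppose that $\alpha$ and a nonnegative function $\Pi$ on $[R+G]$ satisfy the following.*

- *(C1) The differences $\Pi(s)-\Pi(s-1)$ are non-decreasing and lie in $[0,\tau]$, and $\Pi(s)\ge H(\alpha(s))$ for all $s\in[R+G]$.*
- *(C2) For each $x\in A$ there is $s\le R$ with $\alpha(s)\le x$ and $\Pi(s)\le H(x)+\tau$.*
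- *(C3) $\alpha(G)\ge1-\tau$.*

*Then there is an auction with $n+2$ suppliers, $M$ items, common multipliers $\alpha$, and positive integer costs at most $10M(C+1)/a+1$, such that*

- *(i) if $\Psi(x)\le C+0.1$ for some $x\in A^n$, then $\mathrm{OPT}\le10M(C+0.3)$;*
- *(ii) if $\Psi(x)\ge C+0.9$ for all $x\in X^n$, then $\mathrm{OPT}\ge10M(C+0.8)$.*

*For rational data, the auction is computed in polynomial time from the core, $\alpha$, $\Pi$, $a$ and $C$.*

**PROOF.** We first allow zero and infinite costs. For each $j\in[n]$ add $R$ *own items*. The first is offered only by $j$, at cost $\Pi(1)$. For $s\ge2$, the $s$-th is offered by $j$ at cost $\Pi(s)-\Pi(s-1)$, and by a new supplier $n+1$ at cost zero.

(i) Give each $j\in[n]$ its first $s$ own items, where $s$ is provided by (C2) for $x_j$. Give the other own items to supplier $n+1$. Give each core item to a supplier attaining the minimum in (3). The multiplier of $j$ is at most $x_j$, so the total cost is at most $\Psi(x)+n\tau\le C+0.2$.

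(ii) Take any allocation of finite cost. Suppose that $j\in[n]$ supplies $s_j$ items, of which $r_j$ are own items. Then $r_j\ge1$ and $s_j\le r_j+G$. Put $x_j=\alpha(s_j)$. By (C1), the undiscounted cost of these own items is at least
$$\Pi(r_j)\ge\Pi(s_j)-\tau G\ge H(x_j)-\tau G.$$
Supplier 0 supplies at most $G$ items, so by (C3) the core costs at least $(1-\tau)F(x)$. The total is at least
$$(1-\tau)\Psi(x)-n\tau G\ge C+0.9-\tau(C+0.9+nG)\ge C+0.8.$$

Now replace every cost above $(C+1)/a$ by $(C+1)/a$. This raises no cost, and an allocation that uses a replaced cost costs at least $C+1$. Both bounds therefore persist. Finally, replace each cost $Q$ by $\lfloor10MQ\rfloor+1$. An allocation of cost $z$ now costs between $10Mz$ and $10M(z+0.1)$. ∎

## 4. Step discounts

Let $a_1<\dots<a_k=1$ be the multipliers of the rates in Theorem 1, and put $a=a_1$ and $a_0=0$. Define the constants
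$$\Delta_i=a_i-a_{i-1},\qquad \Delta=\min_{i\in[k]}\Delta_i,\qquad \rho=\max_{1\le i<k}a_i/a_{i+1}<1.$$

### 4.1. Simulation of penalties

The *profile* of $e\in[k]^n$ is the vector $y$ with $y_i=|\{j:e_j\ge i\}|$. It determines $e$ up to a permutation, and there are at most $(n+1)^k$ profiles. We handle one profile at a time. Fixing such counts so that monotone devices can express arbitrary constraints is an idea from slice functions [1] and from the hitting set reduction of [3].

**Lemma 2** *Given an instance of [Pen] and a profile $t$, one can construct an auction as in Theorem 1 with $N=n+2$, together with a goal, such that the goal can be met if and only if some $e$ with profile $t$ has $V(e)\le V_0$. The construction takes time polynomial in $Z=nB\binom nqk^q$, with degree independent of $q$.*

**PROOF.** Take $A=X=\{a_1,\dots,a_k\}$ and identify $e$ with the vector $x_j=a_{e_j}$.

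*Penalty items.* For every $q$-subset $J$, every $i\in[k]^J$ and each $c\in\{\rho,1\}$, create an item. It costs $c$ from supplier 0 and $1/a_{i_j}$ from each $j\in J$. There are $G_1=2\binom nqk^q$ such items. Before weighting, the item contributes
$$g_{J,i,c}(x)=\min\Bigl\{c,\ \min_{j\in J}x_j/a_{i_j}\Bigr\}$$
to $F$. The inner minimum is at least 1 if $e_J\ge i$, and at most $\rho$ otherwise. Hence
$$g_{J,i,1}(x)-g_{J,i,\rho}(x)=(1-\rho)\,\mathbf 1[e_J\ge i]. \tag{4}$$

Let $W=\lceil2^qB/(1-\rho)\rceil$. Give the item weight $W+v_{J,i}/(1-\rho)$ if $c=1$, and $W-v_{J,i}/(1-\rho)$ if $c=\rho$. These weights are nonnegative. By (2) and (4), the penalty items contribute
$$V(e)+WY(e),\qquad\text{where } Y(e)=\sum_{J,i,c}g_{J,i,c}(x)\in[0,G_1].$$
The sum $Y$ is invariant under permutations of the coordinates. It therefore has a single value $Y_t$ on all vectors with profile $t$, and we compute $Y_t$ from any one of them.

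*Profile items.* Let $D=\lceil(WG_1+V_0+1)/\Delta\rceil$. For each ordered pair $(j,j')\in[n]^2$, including $j=j'$, create an item that costs $D$ from $j$ and from $j'$. This completes the core, and $G=G_1+n^2$. Since
$$\min\{x_j,x_{j'}\}=\sum_i\Delta_i\,\mathbf 1[e_j\ge i]\,\mathbf 1[e_{j'}\ge i],$$
these items contribute $D\sum_i\Delta_iy_i^2$.

*Charges.* Put
$$h_i=D\Bigl(2n+1-2\sum_{i'\le i}\Delta_{i'}t_{i'}\Bigr),\qquad H(a_i)=h_i/a_i.$$
Then $\sum_jx_jH(x_j)=Dn(2n+1)-2D\sum_i\Delta_it_iy_i$. Completing the squares gives
$$\Psi(x)=C_0+V(e)+W(Y(e)-Y_t)+D\sum_i\Delta_i(y_i-t_i)^2, \tag{5}$$
where
$$C_0=WY_t+D\Bigl(n(2n+1)-\sum_i\Delta_it_i^2\Bigr)\ge0.$$

Set $C=C_0+V_0$. If $y=t$, then $\Psi(x)=C_0+V(e)$. If $y\ne t$, then $\Psi(x)\ge C_0-WG_1+D\Delta\ge C+1$. So $\min\Psi\le C$ if the required $e$ exists, and $\min\Psi\ge C+1$ otherwise.

*Discount function.* The $h_i$ are non-increasing and at least 1, so $H(a_i)-H(a_{i+1})\ge\Delta$. Define
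$$\tau=\frac{\Delta}{10(C+1+nG)},\qquad L_i=1+\left\lceil\frac{H(a_i)-H(1)}\tau\right\rceil .$$
Then $L_k=1$ and $L_i-L_{i+1}\ge\Delta/\tau-1\ge G$. Let
$$R=L_1,\qquad \alpha(s)=\min\{a_i:L_i\le s\},\qquad \Pi(s)=H(1)+\tau(s-1).$$
If $\alpha(s)=a_i$, then $\Pi(s)\ge\Pi(L_i)\ge H(a_i)$, which gives (C1). The choice $s=L_i$ gives (C2). Also $\alpha(G)=1$, which gives (C3).

Apply Lemma 1, with goal $10M(C+0.5)$. Since $M\ge R\ge10(C+1)$, the costs are at most $M^2/a+1$. The numbers $G,W,D,C,1/\tau,R$ and $M$ are all bounded by a fixed polynomial in $Z$. ∎

### 4.2. Reduction from Max-SAT

We use Schuler's width reduction [12], which was adapted to Max-SAT in [11]. The encoding of Boolean variables by groups of $k$-valued variables is standard; see Lampis [9].

**PROOF OF THEOREM 1.** For NP-hardness, take a graph on $[n]$ and a clique size $\kappa$. Let $q=2$ and $V_0=0$. Charge penalty 1 to each nonadjacent pair in which both values are $k$. Lemma 2 with $t=(n,\kappa,\dots,\kappa)$ is then a polynomial reduction from the clique problem.

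Now suppose that the WDP can be solved in time $(k-\varepsilon)^N\ell^{O(1)}$, where we may assume $\varepsilon<1$. Choose $p$ so large that $(k-\varepsilon)^p<k^p/2$, and put $b=\lfloor p\log_2k\rfloor$. Then there is $\delta>0$ with
$$(k-\varepsilon)^p\le2^{(1-2\delta)b}. \tag{6}$$

Take an instance of [MaxSAT] without tautologies or repeated literals. Let $w=\lceil\zeta\nu\rceil$, where the constant $0<\zeta<1/(2b)$ is chosen below. We may assume $\nu\ge1/\zeta$.

*Reducing the width.* Initially all clauses are *soft*. While some soft clause has more than $w$ literals, select $w$ of them and branch in two ways.

1. Delete the soft clause and add the disjunction of the selected literals as a *hard* clause.
2. Set the selected literals to false and simplify all clauses. Empty clauses are kept and count as falsified.

A path has at most $\mu$ steps of the first kind and at most $z=\lfloor\nu/w\rfloor$ of the second. So the tree has at most $\binom{\mu+z}{z}\le(\mu+1)^{1/\zeta}$ leaves.

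Every assignment agrees with the fixed values and satisfies the hard clauses of some leaf. For any such leaf, the assignment falsifies as many soft clauses there as it falsifies original clauses. At each leaf, charge 1 for a falsified soft clause and $\mu+1$ for a falsified hard clause. The answer to [MaxSAT] is yes exactly when some leaf has an assignment of penalty at most $V_0$. A leaf has at most $\mu$ clauses, each of width at most $w$. Its fixed variables are kept as dummies.

*Changing the alphabet.* Divide the Boolean variables into groups of $b$, padding the last group. Represent each group by $p$ variables through a fixed surjection $[k]^p\to\{0,1\}^b$. There are $n=p\lceil\nu/b\rceil$ new variables, and each clause depends on at most $q=pw\le2b\zeta n$ of them. Add its penalty to the table of one $q$-subset containing these variables. Each leaf thus becomes an instance of [Pen] with $B=\mu(\mu+1)$.

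*Running time.* For every leaf and every profile, apply Lemma 2 and run the assumed algorithm. Each call takes time $(k-\varepsilon)^{n+2}Z^{O(1)}$, with an exponent independent of $\zeta$. Moreover,
$$\binom nqk^q\le\left(\frac{3kn}q\right)^q\le\left(\frac{3k}{2b\zeta}\right)^{2b\zeta n}.$$
The $n$-th root of the right side tends to 1 as $\zeta\to0$, and $n=O(\nu)$. We can therefore fix $\zeta$ so that $(n+1)^kZ^{O(1)}$ is $O(2^{\delta\nu})\mu^{O(1)}$. By (6), $(k-\varepsilon)^{n+2}=O(2^{(1-2\delta)\nu})$. The number of leaves is polynomial in $\mu$, so the total time is $O(2^{(1-\delta)\nu})\mu^{O(1)}$. This contradicts the Max-SAT hypothesis. ∎

## 5. Linear and marginally increasing discounts

Take a graph with vertex set $[k]$ and a clique size $2\le\kappa\le k$. Here $k$ is part of the input. Put $n=2\kappa$, $q=2$ and $B=1$, and define penalties as follows.

- For $j<j'\le\kappa$, charge 1 unless $e_j$ and $e_{j'}$ are distinct adjacent vertices.
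- For $j\le\kappa$, charge 1 unless $e_j+e_{j+\kappa}=k+1$.

The graph has a $\kappa$-clique if and only if $V(e)=0$ for some $e$. Every such $e$ satisfies
$$\sum_je_j=\kappa(k+1). \tag{7}$$
For $j<j'$ write the coefficients of (2) as $v_{jj'}^{ii'}$, and set $v_{jj'}^{ii'}=0$ for $j\ge j'$. Their absolute values are at most 4.

There are now too many profiles to enumerate. Instead, we spread the costs of the core items uniformly over a grid. The uniform weight then contributes, up to a small error, a convex function of the single number $\sum_j1/x_j$.

**PROOF OF THEOREM 2.** Put $a=1-d$ and
$$\sigma=\frac d{(2n)^rk},\qquad \gamma=\frac\sigma2,\qquad a_i=\frac1{1+(k-i)\sigma}\quad(i\in[k]).$$
Then $a_{i+1}\ge(1+\gamma)a_i$ and $a_1\ge1-d/(2n)^r\ge a$. Let $A=\{a_1,\dots,a_k\}$, $X=[a,1]$ and $S(x)=\sum_{j=1}^n1/x_j$. If $V(e)=0$ and $x_j=a_{e_j}$, then (7) gives
$$S(x)=T:=n+\kappa(k-1)\sigma.$$
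Note that $T\le n/a_1\le n/a$.

*Core items.* Set
$$\eta=\frac{\gamma a}4,\qquad c_0=\frac a2,\qquad c_1=c_0+\eta,\qquad W=\left\lceil\frac{16}{\eta^3}\right\rceil,\qquad P=20Wn^2.$$
Let $\Gamma=\{1/P,2/P,\dots,1\}$. Put $b_1=a$ and $b_i=a_i$ for $i\ge2$, and define
$$\Gamma_i=\Gamma\cap\left[\frac{c_1}{b_i},\ \frac{(1+\gamma)c_0}{b_i}\right].$$
This interval lies in $(0,1]$ and has length $\eta/b_i\ge\eta$, so $|\Gamma_i|\ge\eta P/2$. Since $b_{i+1}\ge(1+\gamma)b_i$, every element of $\Gamma_{i+1}$ is smaller than every element of $\Gamma_i$.

For each $(j,j')\in[n]^2$, $(p,p')\in\Gamma^2$ and $c\in\{c_0,c_1\}$, create an item. It costs $c$ from supplier 0, $p$ from $j$ and $p'$ from $j'$. If $j=j'$, use the smaller of $p$ and $p'$. Thus $G=2n^2P^2$, and before weighting the item contributes $\min\{c,px_j,p'x_{j'}\}$ to $F$.

Give every item the uniform weight $W/P^2$. If $(p,p')\in\Gamma_i\times\Gamma_{i'}$, correct this weight by
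$$\frac{v_{jj'}^{ii'}}{\eta\,|\Gamma_i|\,|\Gamma_{i'}|},$$
adding the correction when $c=c_1$ and subtracting it when $c=c_0$. Its absolute value is at most $16/(\eta^3P^2)$, so the weights remain nonnegative.

*The uniform weights.* Let $x\in X^n$. Since $c\le a$,
$$\int_0^1\!\!\int_0^1\min\{c,px_j,p'x_{j'}\}\,dp\,dp'
=\int_0^c\Bigl(1-\frac u{x_j}\Bigr)\Bigl(1-\frac u{x_{j'}}\Bigr)du.$$
Rounding $p$ and $p'$ up to $\Gamma$ changes the integrand on the left by at most $1/P$. Sum over $j$, $j'$ and $c$. The uniform weights contribute $W\Phi(S(x))$ with error at most $2n^2W/P=0.1$, where
$$\Phi(S)=\sum_{c\in\{c_0,c_1\}}\int_0^c(n-uS)^2\,du.$$
This is a convex quadratic with rational coefficients.

*The corrections.* For $u\in(c_0,c_1)$, let $\xi_i(x_j,u)$ be the fraction of $p\in\Gamma_i$ with $px_j\ge u$. We have
$$\min\{c_1,z\}-\min\{c_0,z\}=\int_{c_0}^{c_1}\mathbf 1[z\ge u]\,du.$$
So the corrections contribute
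$$\widetilde V(x)=\frac1\eta\int_{c_0}^{c_1}\sum_{j<j'}\sum_{i,i'}v_{jj'}^{ii'}\,\xi_i(x_j,u)\,\xi_{i'}(x_{j'},u)\,du. \tag{8}$$

Fix $u$. We have $\xi_1(x_j,u)=1$ because $x_j\ge b_1$. The ordering of the sets $\Gamma_i$ makes $\xi_i(x_j,u)$ non-increasing in $i$. Hence there are independent random variables $E_j\in[k]$ with $\Pr(E_j\ge i)=\xi_i(x_j,u)$. By (2), the integrand in (8) is the expectation of $V(E)$.

If there is no $\kappa$-clique, it follows that $\widetilde V(x)\ge1$ for every $x\in X^n$. If $x_j=a_{e_j}$, then $px_j\ge c_1$ on $\Gamma_i$ for $i\le e_j$, and $px_j\le c_0$ on $\Gamma_i$ for $i>e_j$. When this holds for all $j$, we get $E=e$ and $\widetilde V(x)=V(e)$.

*Charges.* Put
$$K=-W\Phi'(T),\qquad H(x)=K/x^2,\qquad C=W\Phi(T)+KT.$$
Here $K\ge0$, because $uT\le n$ for $u\le c_1$. By convexity, $W\Phi(S)+KS\ge C$ for all $S$, with equality at $S=T$. We have shown that
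$$\bigl|\Psi(x)-\widetilde V(x)-W\Phi(S(x))-KS(x)\bigr|\le0.1\qquad(x\in X^n).$$
Thus the premise of Lemma 1(i) holds if there is a $\kappa$-clique, and that of Lemma 1(ii) holds if there is none.

*Discount function.* Let
$$\tau=\frac1{10(C+1+nG)},\qquad R=2+\left\lceil\frac{\max\{G,\,2Kr/a^3\}}\tau\right\rceil,\qquad M=G+nR.$$
Take $\alpha(s)=1-\theta^s$ from (1), and $\Pi(s)=K/\alpha(s)^2$.

On the real interval $[1,M]$, the function $\alpha$ is positive, concave and non-increasing. So $\Pi$ is convex and non-decreasing. Its derivative is at most $2Kr/(a^3(M-1))\le\tau$. This gives (C1).

Since $R\ge G+2$, we have $M-1\le2n(R-1)$. Therefore $\alpha(R)\le1-d/(2n)^r\le a_1$. For $x\in A$, take the least $s$ with $\alpha(s)\le x$, so that $s\le R$. If $s=1$, then $x=1$ and $\Pi(s)=H(x)$. Otherwise $\Pi(s)\le\Pi(s-1)+\tau\le H(x)+\tau$. This gives (C2). Finally, $\alpha(G)\ge1-G/R\ge1-\tau$, which is (C3).

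Apply Lemma 1, with goal $10M(C+0.5)$. For fixed $d$ and $r$, the numbers $1/\eta,W,P,G,K,C$ and $M$ are polynomially bounded in $k$. The reduction thus takes polynomial time, and $N=2\kappa+2$. The costs are $O(M^2)$ because $M\ge10(C+1)$.

The ratio of the two bounds in Lemma 1 exceeds $1+1/(2C+2)$. An approximation scheme run with $\varepsilon=1/(2C+2)$ therefore decides the clique problem, and $1/\varepsilon$ is polynomial in $k$. ∎

## 6. Unrestricted discounts

When consecutive multipliers are far apart, each item is either cheap or prohibitive for a given supplier. We can then encode the penalty in the number of items available for meeting the breakpoints.

**PROOF OF THEOREM 3.** Use the penalty $V$ and the coefficients $v_{jj'}^{ii'}$ from the start of Section 5, and now put $T=\kappa(k+1)$.

For each $(j,j')\in[n]^2$ and $(i,i')\in[k]^2$, create $4+v_{jj'}^{ii'}\ge0$ core items of *type* $(j,j',i,i')$. Let $G$ be their total number. Such an item is *blocked* by $e\in[k]^n$ if $e_j\ge i$ and $e_{j'}\ge i'$. With $Y=\sum_je_j$, equation (2) shows that exactly $V(e)+4Y^2$ items are blocked.

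Add one private item for each $j\in[n]$, and a pool of
$$U=(n-1)G+8T(nk-T)+4T^2$$
further items. Thus $M=G+n+U$. Put $\Lambda=4^M$ and $L_i=G+1+8T(k-i)$ for $i\in[k]$. The *rank* $e(s)$ of a count $s$ is the least $i$ with $L_i\le s$, or $k+1$ if there is none. The common multiplier is $\alpha(s)=\Lambda^{e(s)-k-1}$.

There are $n+1$ suppliers, with the following costs.

- The private item of $j$ costs $\Lambda$ from $j$.
- An item of type $(j,j',i,i')$ costs $\Lambda^{k+2-i}$ from $j$ and $\Lambda^{k+2-i'}$ from $j'$. If $j=j'$, use the smaller cost. It costs 1 from supplier $n+1$.
- A pool item costs 1 from every supplier.
- All other costs are $\Lambda^{k+1}$, and hence at least $\Lambda$ after discount.

Every discounted item cost is either at most 1 or at least $\Lambda$. For a supplier $j$ of rank $e_j$, its private item costs at most 1 exactly when $e_j\le k$. A cost $\Lambda^{k+2-i}$ is discounted to at most 1 exactly when $e_j<i$.

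For $e\in[k]^n$, the number of private, pool and unblocked core items is
$$n+U+G-V(e)-4Y^2=\sum_jL_{e_j}-V(e)-4(Y-T)^2. \tag{9}$$

($\Rightarrow$) Suppose there is a $\kappa$-clique, and take $e$ with $V(e)=0$. Then $Y=T$ by (7). Give each $j$ its private item. Give an unblocked item of type $(j,j',i,i')$ to $j$ if $e_j<i$, and to $j'$ otherwise. Each $j$ now has at most $G+1\le L_{e_j}$ items. By (9), the pool brings every $j$ to exactly $L_{e_j}$ items, and hence to rank $e_j$. Give the blocked items to supplier $n+1$. The total cost is at most $M$.

($\Leftarrow$) Suppose an allocation costs less than $\Lambda$, and let $e_j$ be the rank of $j\in[n]$. The private items force $e\in[k]^n$. Suppliers $1,\dots,n$ together supply at least $\sum_jL_{e_j}$ items, and none of these is blocked. Equation (9) gives $V(e)=0$, so there is a $\kappa$-clique.

The number $M$ is polynomial in $k$, and all numbers have $O(kM)$ bits. Since $\Lambda>2^MM$ and $N=2\kappa+1$, the assumed approximation algorithm would solve the clique problem in fixed-parameter time. ∎

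## 7. Conclusions

The WDP remains hard when the suppliers share one discount function and the discounts are small. With $k$ fixed rates as in Theorem 1, enumeration has the optimal base $k$ under the Max-SAT hypothesis. With linear discounts, no algorithm runs in time $f(N)\ell^{O(1)}$ unless FPT = W[1]. These bounds apply to every exact method, including branch-and-cut with any choice of cuts and branching rules.

Two questions remain. Our proof of Theorem 2 uses the convexity of $1/\alpha^2$, and we have not treated the marginally decreasing discounts of [7]. Also, Proposition 1 gives time $M^N\ell^{O(1)}$ for arbitrary discounts, and we have not determined the best possible exponent of $M$.

## References

[1] S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[2] L. Bulteau, D. Hermelin, D. Knop, A. Labarre and S. Vialette. The Clever Shopper problem. *Theory of Computing Systems* 64 (2020), 17–34.

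[3] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms* 12 (2016).

[4] G. Goel, P. Tripathi and L. Wang. Optimal approximation algorithms for multi-agent combinatorial problems with discounted price functions. arXiv:0911.1346.

[5] D. R. Goossens, A. J. T. Maas, F. C. R. Spieksma and J. J. van de Klundert. Exact algorithms for procurement problems under a total quantity discount structure. *European Journal of Operational Research* 178 (2007).

[6] G. Gutin, E. J. Kim, A. Soleimanfallah, S. Szeider and A. Yeo. Parameterized complexity results for general factors in bipartite graphs with an application to constraint programming. arXiv:1106.3527.

[7] S. Kameshwaran, L. Benyoucef and X. Xie. Branch-and-cut algorithms for winner determination in discount auctions. *Algorithmic Operations Research* 2 (2007).

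[8] M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.

[9] M. Lampis. Finer tight bounds for coloring on clique-width. arXiv:1804.07975.

[10] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.

[11] T. Sakai, K. Seto and S. Tamaki. Solving sparse instances of Max SAT via width reduction and greedy restriction. *Theory of Computing Systems* 57 (2015).

[12] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms* 54 (2005).
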